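# A Short Proof of Selection Consistency of GIC for Sparse Logistic Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the nonasymptotic bound of Szymanowski and Mielniczuk on the probability that the Generalized Information Criterion (GIC) selects a wrong logistic model. One global inequality for the loglikelihood handles all competing models, so no maximum likelihood estimator has to be localized. The bound on overfitting is proved under the original assumptions. The bound on underfitting is false as printed when the true model is large, and we give a counterexample. We prove it under the original assumptions for a range of model sizes, and for all sizes under a corrected upper limit on the penalty. The range and the limit are optimal up to constants, and all error bounds are smaller than the original ones.

## 1 Introduction

Suppose that independent binary responses $y_1,\dots,y_n$ follow the logistic model
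$$\mathcal P(y_i=1)=p(x_{i,\cdot}'\beta_0),\qquad p(t)=1/(1+e^{-t}).$$
Here $x_{i,\cdot}'$ is the $i$th row of a deterministic $n\times(P+1)$ matrix $X$ whose column number $0$ consists of ones. A model is a set $s\subseteq\{0,\dots,P\}$ containing $0$, and $|s|$ counts its predictors other than the intercept. The true model is $s_0=\{j:\beta_{0,j}\ne0\}\ni0$. It is estimated by minimizing
$$GIC(s)=-2\hat l(s)+a_n|s|$$
over $|s|\le k$, where $a_n>0$ and $\hat l(s)$ is the supremum of the loglikelihood $l(\beta)$ over vectors supported on $s$. All these quantities may depend on $n$.

For the Extended BIC penalty, consistency was established in [2] for linear models and in [3] for generalized linear models. A finite sample version for logistic regression is given in [4]. It assumes a well conditioned, Lipschitz Hessian and $n\gtrsim k^3\log P$. Uniform approximation of the Hessian also underlies recent Bayesian results such as [5]. Szymanowski and Mielniczuk [1] state an explicit bound in which the design enters only through a minimal eigenvalue and the norms of the observations. Their proof shows, by an argument on the boundary of an ellipsoid, that the estimators of all overfitted models lie inside it. It then expands the likelihood there and uses a second boundary argument for underfitted models.

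We replace these steps by a single inequality valid on the whole parameter space of a model. We apply it at $\beta_0$ for underfitted models, and at the one-step Newton estimator of the true model for overfitted ones. The only external result needed is Hoeffding's lemma. Global Taylor bounds for the logistic loss, and their use with the one-step estimator, are due to Bach [6]. The rational form of the bound appears in [7]. The Gaussian averaging in Lemma 1 is that of [8], and differences of projections are a standard tool (cf. [2]). The ingredient added here is a bound on the fourth powers of the Newton step. It makes the expansion accurate enough however large $s_0$ is.

One assumption of [1] cannot be kept in full. Theorem 2 and Corollary 1 of that paper are false as stated, because the proof allows an underfitted model to save only $a_n$ in penalty, whereas it can save up to $|s_0|a_n$. We determine the necessary correction up to a constant factor.

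Section 2 fixes the notation and lists the assumptions. Section 3 contains the complete proof. Section 4 gives the counterexample, which the proof does not use.

## 2 Preliminaries

Write $q=|s_0|$. The models with $|s|\le k$ form two families: $\mathcal A_0$ consists of those containing $s_0$, and $\mathcal A_1$ of the others. Let $X(s)$ and $x_{i,\cdot}(s)$ denote restrictions to the columns in $s$. As in [1], put
$$\tilde\lambda_{min}=\min_{s\in\mathcal A_1}\lambda_{min}\big(X(s\cup s_0)'X(s\cup s_0)\big),\qquad \beta_{min}=\min_{j\in s_0}|\beta_{0,j}|,$$
$$N=\max_i\|x_{i,\cdot}(s_0)\|,\qquad \tilde N=\max_{s\in\mathcal A_1}\max_i\|x_{i,\cdot}(s\cup s_0)\|.$$
We assume $P\ge3$, $\tilde\lambda_{min}>0$ and $q\ge1$ (otherwise $\mathcal A_1$ is empty). Every member of $\mathcal A_0$ equals $s\cup s_0$ for some $s\in\mathcal A_1$, so these extrema also cover $\mathcal A_0$. We abbreviate
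$$\tau=e^{N\|\beta_0\|},\qquad\gamma=\tilde N\beta_{min}.$$

For $\varepsilon>0$ and $\eta\in(0,1)$, assumptions (8)–(12) of [1] read
$$\frac{\sqrt{\tilde\lambda_{min}}}{\tau\tilde N}\ge e\sqrt{(80+64\varepsilon)k\log P},\tag{C1}$$
$$a_n\ge(5+4\varepsilon)e\tau\log P,\tag{C2}$$
$$\gamma>1,\tag{C3}$$
$$a_n\le\frac{\eta}{4e}\,\frac{\tilde\lambda_{min}}{\tau\tilde N^2},\tag{C4}$$
$$(1-\eta)\frac{\sqrt{\tilde\lambda_{min}}}{\tau\tilde N}\ge e\sqrt{(80+64\varepsilon)(k+q)\log P}.\tag{C5}$$
They compare a radius $\rho$ with a noise level $h$, defined by
$$\rho^2=\frac{\tilde\lambda_{min}}{4\tau\tilde N^2},\qquad h^2=\frac98(5+4\varepsilon)\tau\log P.$$
Indeed, since $2e\sqrt{8/9}>5$ and $8e/9>9/4$,
$$\text{(C1)}\Rightarrow\rho\ge5h\sqrt k,\qquad\text{(C2)}\Rightarrow a_n\ge\tfrac94h^2,\qquad\text{(C5)}\Rightarrow(1-\eta)\rho\ge5h\sqrt{k+q}.\tag{1}$$

The error bounds of [1] use the exponent $c(\varepsilon)=(4\varepsilon+3-\sqrt{9+8\varepsilon})/2<2\varepsilon$. Ours use $\alpha=3P^{-5/2-2\varepsilon}$ and $\delta=(P+2)\alpha$. As $P\ge3$,
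$$\delta\le5P^{-3/2-2\varepsilon}<P^{-c(\varepsilon)}.\tag{2}$$

Let $\sigma^2=p'=p(1-p)$, $\theta=X\beta_0$ and $w_i=\sigma^2(\theta_i)$. Then $w_i\ge e^{-|\theta_i|}/4\ge1/(4\tau)$. We equip $\mathbb R^n$ with the inner product $\langle u,v\rangle=\sum_iw_iu_iv_i$ and its norm $\|\cdot\|_w$. Orthogonality always refers to this inner product.

For $s\in\mathcal A_0\cup\mathcal A_1\cup\{s_0\}$, let $V_s$ be the column space of $X(s\cup s_0)$ and let $\Pi_s$ be the orthogonal projection onto $V_s$. For $v=X(s\cup s_0)b$ we have $\|v\|_w^2\ge\tilde\lambda_{min}\|b\|^2/(4\tau)$, and so
$$\|v\|_\infty\le\tilde N\|b\|\le\|v\|_w/\rho.\tag{3}$$

Finally, with $f(t)=\log(1+e^t)$, define
$$F(v)=\sum_i\{y_i(\theta_i+v_i)-f(\theta_i+v_i)\},\qquad Z_i=\frac{y_i-p(\theta_i)}{w_i},\qquad D=\Pi_{s_0}Z.$$
Thus $l(\beta)=F(X(\beta-\beta_0))$. The vector $D$ is the change in the linear predictor after one Newton step from $\beta_0$ in the true model. We write $D^2$ for the vector $(D_i^2)_{i\le n}$.

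## 3 Main results

**Lemma 1.** *(a) If $\Pi$ is a deterministic orthogonal projection of rank $d\le j$, then $\mathcal P(\|\Pi Z\|_w>h\sqrt j)\le\alpha^j$.*

*(b) With probability at least $1-2\alpha$,*
$$\|D\|_w\le h\sqrt{q+1}\qquad\text{and}\qquad\|D^2\|_w\le h^2\sqrt{q+1}/\rho.\tag{4}$$

**Proof.** Hoeffding's lemma [9] states that $Ee^{x(y-Ey)}\le e^{x^2/8}$ for any real $x$ and any random variable $y\in[0,1]$. Since $4\tau w_i\ge1$, it gives $Ee^{\langle Z,v\rangle}\le e^{\tau\|v\|_w^2/2}$. Let $t=4/(9\tau)$, and let $\Gamma$ be a standard Gaussian vector in the range of $\Pi$, independent of $Z$. Then
$$Ee^{t\|\Pi Z\|_w^2}=Ee^{\sqrt{2t}\langle Z,\Gamma\rangle}\le Ee^{\frac49\|\Gamma\|_w^2}=3^d.\tag{5}$$
As $e^{-th^2}=\alpha/3$, Markov's inequality proves (a).

For (b), take an orthonormal basis $\xi^0,\dots,\xi^q$ of $V_{s_0}$ and put $\phi_i=\sum_j\xi_i^j\xi^j$ and $c_i=\|\phi_i\|_w$. Then $\sum_iw_ic_i^2=q+1$, and $v_i=\langle v,\phi_i\rangle$ for $v\in V_{s_0}$. Hence $c_i\le1/\rho$ by (3), and $c_i>0$ because of the intercept. Set
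$$\pi_i=\frac{w_ic_i^2}{q+1},\qquad G_i=\frac{D_i}{c_i}=\Big\langle Z,\frac{\phi_i}{c_i}\Big\rangle,\qquad T=\sum_i\pi_iG_i^4.$$
The weights $\pi_i$ sum to one, so
$$\|D\|_w^2=(q+1)\sum_i\pi_iG_i^2\le(q+1)\sqrt T,\qquad\|D^2\|_w^2=(q+1)\sum_i\pi_ic_i^2G_i^4\le\frac{(q+1)T}{\rho^2}.$$
Thus (4) holds when $T\le h^4$. The function $x\mapsto\cosh(t\sqrt x)$ is a power series with positive coefficients, and so is convex on $[0,\infty)$. By Jensen's inequality and (5) with $d=1$,
$$E\cosh(t\sqrt T)\le\sum_i\pi_iE\cosh(tG_i^2)\le3.$$
Therefore $\mathcal P(T>h^4)\le3/\cosh(th^2)\le2\alpha$. □

The second lemma is deterministic and places no restriction on the size of $v$. Let
$$\psi(x)=\frac{x^2}{2+x/\rho},\qquad x\ge0.$$

**Lemma 2.** *For every $u\in\mathbb R^n$ there is a vector $R$ with $|R_i|\le\frac12u_i^2e^{|u_i|}$ such that, for all $s$ and all $v\in V_s$,*
$$F(u+v)-F(u)\le\langle Z-u-R,v\rangle-e^{-\|u\|_\infty}\psi(\|v\|_w).$$

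**Proof.** Since $|(\sigma^2)'|\le\sigma^2$, we have $e^{-|x|}\le\sigma^2(t+x)/\sigma^2(t)\le e^{|x|}$ for all real $t,x$. Define $R$ by $p(\theta_i+u_i)=p(\theta_i)+w_i(u_i+R_i)$. Taylor's formula and the upper estimate give the bound on $R_i$. Integrating the lower estimate twice gives
$$f(t+x)-f(t)-p(t)x\ge\sigma^2(t)\big(e^{-|x|}-1+|x|\big)\ge\sigma^2(t)\frac{x^2}{2+|x|},$$
where the last step is equivalent to $\tanh(|x|/2)\le|x|/2$. Take $t=\theta_i+u_i$ and $x=v_i$. Then $y_i-p(t)=w_i(Z_i-u_i-R_i)$ and $\sigma^2(t)\ge w_ie^{-\|u\|_\infty}$, while $|x|\le\|v\|_w/\rho$ by (3). Summing over $i$ finishes the proof. □

**Theorem 1.** *Under (C1) and (C2),*
$$\mathcal P\Big(\min_{s\in\mathcal A_0,\,s\ne s_0}GIC(s)\le GIC(s_0)\Big)\le e^\delta-1.$$

**Proof.** We may assume $k\ge q+1$. For $s\in\mathcal A_0$, the operator $\Pi_s-\Pi_{s_0}$ is an orthogonal projection of rank $|s|-q$. By Lemma 1, the inequalities (4) and
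$$\|(\Pi_s-\Pi_{s_0})Z\|_w\le h\sqrt{|s|-q}\qquad\text{for all }s\in\mathcal A_0$$
hold outside an event of probability at most
$$2\alpha+\sum_{d\ge1}\binom Pd\alpha^d\le(1+\alpha)^{P+2}-1\le e^\delta-1.$$

Assume that they hold, and apply Lemma 2 with $u=D$. By (1), (3) and (4), we have $\|D\|_\infty\le1/5$ and $\|D^2\|_w\le h/5$. Hence $e^{-\|D\|_\infty}\ge4/5$ and $\|R\|_w\le\frac58\|D^2\|_w\le h/8$.

Fix $s\in\mathcal A_0$ with $d=|s|-q\ge1$ and put $g=\frac98h\sqrt d$, so that $g/\rho\le9/40$ by (1). For $v\in V_s$ and $x=\|v\|_w$,
$$\langle Z-D-R,v\rangle=\langle(\Pi_s-\Pi_{s_0})Z-R,v\rangle\le gx.$$
Consequently
$$F(D+v)-F(D)\le gx-\tfrac45\psi(x)=\frac{2gx-(\frac45-\frac g\rho)x^2}{2+x/\rho}\le\frac{g^2}{2(\frac45-\frac g\rho)}\le\frac{20}{23}g^2.\tag{6}$$
Since $D\in V_{s_0}\subseteq V_s$, we have $\hat l(s_0)\ge F(D)$ and $\hat l(s)=\sup_{v\in V_s}F(D+v)$. Thus
$$2\big(\hat l(s)-\hat l(s_0)\big)\le\tfrac{405}{184}h^2d<\tfrac94h^2d\le a_nd,$$
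which says that $GIC(s)>GIC(s_0)$. □

For underfitted models, the appropriate upper limit on the penalty is
$$A_n=\frac{\tilde\lambda_{min}\beta_{min}^2}{\tau(4+2\gamma\sqrt q)}=\frac{2\gamma^2\rho^2}{2+\gamma\sqrt q}.$$

**Theorem 2.** *Assume (C3), (C5) and*
$$a_n<\eta A_n.\tag{C4*}$$
*Then*
$$\mathcal P\Big(\min_{s\in\mathcal A_1}GIC(s)\le GIC(s_0)\Big)\le\delta^{2(k+q)}.$$
*If $q\le11\gamma^2$, then (C4\*) follows from the original assumptions (C3) and (C4).*

**Proof.** There are at most $(P+1)^k$ models in $\mathcal A_1$, and each has $\dim V_s\le2(k+q)$. By Lemma 1(a) and (1), outside an event of probability at most $(P+1)^k\alpha^{2(k+q)}\le\delta^{2(k+q)}$,
$$\|\Pi_sZ\|_w\le h\sqrt{2(k+q)}\le(1-\eta)\rho/3\qquad\text{for all }s\in\mathcal A_1.$$

Assume that this holds. Let $s\in\mathcal A_1$ omit $m\ge1$ true predictors, and let $\beta$ be supported on $s$. Put $v=X(\beta-\beta_0)\in V_s$ and $x=\|v\|_w$. Since $\|\beta-\beta_0\|\ge\beta_{min}\sqrt m$, inequality (3) gives $x\ge\rho\gamma\sqrt m\ge\rho$, and so $\psi(x)\ge\rho x/3$. As $\psi$ is increasing, Lemma 2 with $u=0$ yields
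$$l(\beta)-l(\beta_0)\le(1-\eta)\frac{\rho x}3-\psi(x)\le-\eta\psi(x)\le-\frac{\eta m\gamma^2\rho^2}{2+\gamma\sqrt m}\le-\frac{\eta mA_n}2.\tag{7}$$
Since $\hat l(s_0)\ge l(\beta_0)$ and $|s_0|-|s|\le m$, we obtain $GIC(s)-GIC(s_0)\ge m(\eta A_n-a_n)>0$.

For the last claim, note that (C4) reads $a_n\le\eta\rho^2/e$. If $\gamma>1$ and $q\le11\gamma^2$, then $2+\gamma\sqrt q\le(2+\sqrt{11})\gamma^2<2e\gamma^2$, so $A_n>\rho^2/e$. □

As (C5) implies (C1), the two theorems and (2) give the main result.

**Corollary 1.** *Assume (C2), (C3) and (C5). Assume also either (C4) with $q\le11\gamma^2$, or (C4\*) with arbitrary $q$. Then*
$$\mathcal P\Big(\min_{s\in\mathcal A_0\cup\mathcal A_1,\,s\ne s_0}GIC(s)\le GIC(s_0)\Big)\le\delta^{2(k+q)}+e^\delta-1<2P^{-c(\varepsilon)(k+q)}+\exp(P^{-c(\varepsilon)})-1.$$

The last expression is the bound stated in Corollary 1 of [1]. By (2), Theorems 1 and 2 also improve the bounds in the corresponding theorems there.

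**Remark 1.** The proof of Theorem 1 in [1] compares $\hat l(s)$ with $l(\beta_0)$. This leads to a quadratic form of rank $|s|+1$, which inequality (5) of [1] bounds by a multiple of $(|s|-q)\log P$. That step is not justified when $q$ is much larger than $\log P$. Expanding at $D$ removes the $q+1$ superfluous dimensions, at the price of the remainder $R$. Lemma 1(b) controls this remainder. The simpler estimate $\|D^2\|_w\le\|D\|_w^2/\rho$ would lose a factor $\sqrt{q+1}$.

**Remark 2.** Suppose that $q\le k$, $\gamma>1$ and, as $n\to\infty$,
$$k\log P=o\Big(\frac{\tilde\lambda_{min}}{\tau^2\tilde N^2}\Big),\qquad\tau\log P=o(a_n),\qquad a_n=o(A_n).$$
Then Corollary 1 applies with $\eta=1/2$ and with $\varepsilon\to\infty$ sufficiently slowly. Hence GIC is selection consistent, whether or not $P$ is bounded.

## 4 Discussion of the assumptions

We now show that (C4) is insufficient in general, and that the limit in (C4\*) cannot be raised to $60A_n$. In the example, one spurious predictor reproduces the joint effect of all true predictors, except at a small fraction of outlying observations.

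**Proposition 1.** *Let $\gamma>1$ and $q\ge2$, and put $k=q$ and $P=q+1$. There is a sequence of designs, with $\beta_0$, $N$ and $\tilde N$ fixed, $|s_0|=q$, $\tilde N\beta_{min}=\gamma$ and $\tilde\lambda_{min}\to\infty$, such that for any penalties $a_n\ge60A_n$,*
$$\mathcal P\Big(\min_{s\in\mathcal A_1}GIC(s)<GIC(s_0)\Big)\to1.$$

**Proof.** Let $M\ge2$ be an integer and let $e_1,\dots,e_q$ be the unit vectors of $\mathbb R^q$. Form a block consisting of

- $M^2$ copies of each of the rows $(1,e_j',q^{-1/2})$ and $(1,-e_j',-q^{-1/2})$, for $j=1,\dots,q$;
- the two outlying rows $(1,0,\dots,0,\pm M)$.

Let $X$ consist of $r$ such blocks, where $r\to\infty$. Put $\beta_0=(b,\dots,b,0)'$ with $b=\gamma/\sqrt{1+M^2}$. Then $N^2=2$, $\tilde N^2=1+M^2$ and $\tilde N\beta_{min}=\gamma$. For $z\in\mathbb R^{q+2}$,
$$\|Xz\|^2=r(2qM^2+2)z_0^2+2rM^2\Big[\sum_{j=1}^q\big(z_j+z_{q+1}/\sqrt q\big)^2+z_{q+1}^2\Big].$$
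After a rotation of $(z_1,\dots,z_q)$, the form in brackets is the direct sum of an identity and $\left(\begin{smallmatrix}1&1\\1&2\end{smallmatrix}\right)$. Hence $\tilde\lambda_{min}=(3-\sqrt5)rM^2$.

The ratio $4\rho^2/r$ does not depend on $r$. As $M\to\infty$ we have $\tau\to1$, so this ratio tends to $3-\sqrt5>3/4$. Fix $M$ such that $4\rho^2\ge3r/4$. Since $4\le3\gamma\sqrt q$,
$$A_n\ge\frac{4\rho^2\gamma}{5\sqrt q}\ge\frac{3r\gamma}{20\sqrt q},\qquad\text{and therefore}\qquad(q-1)a_n\ge\tfrac92r\gamma\sqrt q.$$

Consider $s=\{0,q+1\}\in\mathcal A_1$ and $\beta^*=(b,0,\dots,0,b\sqrt q)'$. The vectors $X\beta^*$ and $X\beta_0$ agree except on the $2r$ outlying rows, where they differ by $Mb\sqrt q<\gamma\sqrt q$. Each term of the loglikelihood is 1-Lipschitz in the linear predictor, so
$$\hat l(s)\ge l(\beta^*)\ge l(\beta_0)-2r\gamma\sqrt q.$$

On the other hand, $\hat l(s_0)-l(\beta_0)=O_{\mathcal P}(1)$. Indeed, $\|D\|_w=O_{\mathcal P}(1)$ by (5), and $\rho\to\infty$. When $\|D\|_w\le\rho/2$, Lemma 2 with $u=0$ and the calculation in (6) bound this difference by $\|D\|_w^2$. Altogether,
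$$GIC(s)-GIC(s_0)\le4r\gamma\sqrt q-\tfrac92r\gamma\sqrt q+O_{\mathcal P}(1),$$
which tends to $-\infty$ in probability. □

**Corollary 2.** *Theorem 2 and Corollary 1 of [1] are false as stated. Counterexamples exist for all $\eta\in(0,1)$, $\gamma>1$ and $q\ge(120e/\eta)^2\gamma^2$.*

**Proof.** Use the designs of Proposition 1 with $a_n=\eta\rho^2/e$ and $\varepsilon=2$, so that $c(\varepsilon)=3$. Conditions (C3) and (C4) hold, and so do (C1), (C2) and (C5) for large $r$. Moreover, $60A_n\le120\gamma\rho^2/\sqrt q\le a_n$. The probability of error therefore tends to one, whereas both bounds stated in [1] are below $0.04$. □

Thus, for fixed $\eta$, only the constant in the restriction $q\le11\gamma^2$ can be improved.

The correction has little effect under the Sparse Riesz Condition $\tilde\lambda_{min}\ge C_1n$ considered in [1]. Taking the trace of $X(s_0)'X(s_0)$ gives $\tilde N^2\ge C_1(q+1)$, so $q/\gamma^2\le1/(C_1\beta_{min}^2)$. The original assumptions therefore suffice for every $q$ when $11C_1\beta_{min}^2\ge1$. If $C_1\beta_{min}^2$ is merely bounded away from zero, only the constant $4e$ in (C4) has to be changed.

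## References

1. Szymanowski, H., Mielniczuk, J.: Selection consistency of GIC for small-n-large-p sparse logistic regression model
2. Chen, J., Chen, Z.: Extended Bayesian information criteria for model selection with large model spaces. Biometrika **95** (2008) 759–771
3. Chen, J., Chen, Z.: Extended BIC for small-n-large-P sparse GLM. Statistica Sinica **22** (2012) 555–574
4. Barber, R.F., Drton, M.: High-dimensional Ising model selection with Bayesian information criteria. Electronic Journal of Statistics **9** (2015) 567–607
5. Li, H., Lu, X.: Bernstein–von Mises theorem for sparse generalized linear models. arXiv:2605.27137 (2026)
6. Bach, F.: Self-concordant analysis for logistic regression. Electronic Journal of Statistics **4** (2010) 384–414
7. Abeille, M., Faury, L., Calauzènes, C.: Instance-wise minimax-optimal algorithms for logistic bandits. In: Proceedings of AISTATS (2021)
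8. Hsu, D., Kakade, S.M., Zhang, T.: A tail inequality for quadratic forms of subgaussian random vectors. Electronic Communications in Probability **17**(52) (2012) 1–6
9. Hoeffding, W.: Probability inequalities for sums of bounded random variables. Journal of the American Statistical Association **58** (1963) 13–30
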